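\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathscr F}
\newcommand{\risk}{\mathfrak R_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf\Large Minimax rates for sparse multi-reference alignment\\ beyond collision-free signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA), a signal in $\R^L$ is estimated from $n$ randomly shifted copies corrupted by noise of level $\sigma$. Ghosh, Mukherjee and Pan obtained the minimax rate $\sigma^2/\sqrt n$ for collision-free signals, which have at most about $\sqrt L$ nonzero entries. We remove the collision-free assumption in two ways.

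First, for prime $L$, the rate $\sigma^2/\sqrt n$ holds up to sparsity $s=cL$, on all but an exponentially small fraction of supports and uniformly over all amplitudes in a fixed range. The linear order is optimal. For arbitrary $L$ and $s\le L^{1-\epsilon}$, the large-sample risk on most supports is of order $\sigma^2\sqrt{L/n}$, with constants independent of $s$ and $L$.

Second, we determine the minimax rate over all $s$-sparse signals, except when $s$ is too close to the next divisor of $L$. The answer is arithmetic. If $q$ is the largest divisor of $L$ not exceeding $s$, the rate is $\sigma n^{-1/(2k)}$, where $k=q$ for $q\ge3$ and $k=q+2$ for $q\le2$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Introduction}

Multi-reference alignment is a standard model for estimation under a latent group action. It is studied in large part because it shares two difficulties with cryo-electron microscopy: the orientations are unknown and the noise is high \cite{BRW,Perry}. Write $\Z_L=\Z/L\Z$ and regard a signal $\theta\in\R^L$ as a function on $\Z_L$. One observes
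\[
X_i=G_i\theta+\sigma N_i,\qquad i=1,\dots,n,
\]
where the $G_i$ are uniform cyclic shifts, the $N_i$ are standard Gaussian vectors, and all of these are independent. Let $P_\theta$ be the law of $X_1$. It depends only on the orbit of $\theta$, so the loss and the minimax risk of a class $\T$ are defined by
\[
\rho(\theta,\phi)=\min_G\norm{\theta-G\phi},\qquad
\risk(\T)=\inf_{\tilde\theta_n}\sup_{\theta\in\T}\E_\theta\,\rho(\tilde\theta_n,\theta).
\]

\subsection{Estimation rates for MRA and sparsity}

For signals whose Fourier coefficients stay away from zero, the optimal rate is $\sigma^3/\sqrt n$ \cite{BRW,Perry}. Ghosh and Rigollet \cite{GR} showed that sparsity can improve the pointwise rate to $\sigma^2/\sqrt n$. They treated \emph{collision-free} signals, for which the nonzero differences of support points are all distinct. They also treated generic \emph{symmetric} signals of sparsity up to $L/\log^5L$. Ghosh, Mukherjee and Pan \cite{GMP} made the collision-free result uniform and proved a matching lower bound. They identified the minimax theory of sparse MRA as the broader open problem, and that problem is our subject.

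The rate $\sigma^2/\sqrt n$ comes from inverting the power spectrum, so the problem is related to crystallographic phase retrieval \cite{BMS}. Bendory and Edidin \cite{BE} conjectured uniqueness for generic amplitudes up to sparsity about $L/2$. Edidin and Suresh \cite{ES} proved uniqueness at linear sparsity in a generic basis. Stability in the standard basis is studied in \cite{GR,ZZ}. A minimax bound requires more than a statement about generic signals, because the amplitudes may be chosen adversarially once the support is known.

For arbitrary supports, six moments determine a rational-valued signal \cite{GM}. This fails for real amplitudes: gaps in the Fourier support force high moments \cite{BRW}, and symmetries slow down the rate in $n$ \cite{Brunel}. The question is how far sparsity limits these two effects.

\subsection{The spaces of sparse signals}

Fix $0<m<M$. For $S\subset\Z_L$, let $\R^S$ be the space of signals vanishing off $S$. For a family $\F$ of supports, put
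\[
\T_S=\{\theta\in\R^S: m\le|\theta(x)|\le M\text{ for all }x\in S\},\qquad
\T(\F)=\bigcup_{S\in\F}\T_S .
\]
The amplitude condition is that of \cite{GR,GMP}, where $\F$ consists of collision-free sets. Such sets satisfy $|S|(|S|-1)<L$.

Let $\T_s$ be the union of the $\T_S$ over all $S$ with $1\le|S|\le s$. For all of these classes we assume the high-noise condition $\sigma\ge M\sqrt s$. We also consider the class with no condition on individual amplitudes,
\[
\Theta_s=\{\theta:|\supp\theta|\le s,\ \norm\theta\le\sigma\}.
\]

\subsection{Main Results}

The positive constants $c_L,C_L$, and those implicit in $\asymp_L$, may depend on $L,m,M$ but not on $n$ or $\sigma$. Our first theorem extends the rate of \cite{GMP} to linear sparsity.

\begin{theorem}\label{linear}
There are $c_0,s_0>0$, depending only on $m$ and $M$, with the following property. Let $L$ be prime and $s_0\le s\le c_0L$. There is a family $\F$, containing all but a fraction $e^{-s}$ of the $s$-subsets of $\Z_L$, such that for all $n\ge1$ and $\sigma\ge M\sqrt s$,
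\[
c_L\Big(\min\Big\{1,\frac{\sigma^2}{\sqrt n}\Big\}+e^{-C_Ln/\sigma^6}\Big)
\le\risk(\T(\F))\le
C_L\Big(\min\Big\{1,\frac{\sigma^2}{\sqrt n}\Big\}+e^{-c_Ln/\sigma^6}\Big).
\]
An estimator attaining the upper bound satisfies, for all $\theta\in\T(\F)$ and $\delta>0$,
\[
P\big(\rho(\tilde\theta_n,\theta)\ge\delta\big)\le C_L\exp\big(-c_Ln\min\{\delta^2\sigma^{-4},\sigma^{-6}\}\big).
\]
In contrast, every $S$ with $|S|>\lfloor L/2\rfloor+1$ has $\risk(\T_S)\ge c_L\min\{1,\sigma^3/\sqrt n\}$.
\end{theorem}

The exponential term is the cost of distinguishing $\theta$ from $-\theta$ when the mean is zero. For comparison, the concentration inequality of \cite{GMP}, which concerns the restricted maximum likelihood estimator, has exponent $n\delta^4/\sigma^{12}$.

For $s\le L^{1-\epsilon}$ we can treat every $L$ and find the dependence on the dimension.

\begin{theorem}\label{poly}
For $\epsilon\in(0,1)$ there are $c,C,s_0>0$, depending only on $\epsilon,m,M$, with the following property. If $s_0\le s\le L^{1-\epsilon}$, there is a family $\F$, containing all but a fraction $\epsilon$ of the $s$-subsets of $\Z_L$, such that for $\sigma\ge M\sqrt s$ and all sufficiently large $n$,
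\[
c\,\sigma^2\sqrt{L/n}\le\risk(\T(\F))\le C\sigma^2\sqrt{L/n}.
\]
\end{theorem}

The corresponding bound of \cite[Theorem 8]{GR} beyond the collision-free range is pointwise, assumes symmetry, and has an extra factor $s^{3.5}$.

We next allow every support. For $s<L$, let $q\le s<q^+$ be the consecutive divisors of $L$ on either side of $s$. Set
\[
k=k(q)=\begin{cases}q+2,&q\le2,\\ q,&q\ge3.\end{cases}
\]

\begin{theorem}\label{all}
There is an absolute constant $C_0$ with the following property. Suppose that $4\le s<L$ and
\begin{equation}\label{gap}
q^+\ge(1+C_0q^{-1/3})\,s .
\end{equation}
Then, for all $n\ge1$ and $\sigma>0$,
\[
\risk(\Theta_s)\asymp_L\sigma n^{-1/(2k)}.
\]
Moreover, for $\sigma\ge M\sqrt s$,
\[
\risk(\T_s)\asymp_L\begin{cases}\min\{1,\sigma^3/\sqrt n\},&q=1,\\[1mm] \min\{1,\sigma n^{-1/(2q)}\},&q\ge3.\end{cases}
\]
\end{theorem}

For prime $L$, condition \eqref{gap} reads $s\le L/(1+C_0)$. Thus the exceptional supports in Theorem \ref{linear} cost exactly one power of $\sigma$. When $L$ is a power of two, the condition covers $q\le s\le1.9q$ for every large proper divisor $q$.

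Some condition of this kind is necessary. For generic $\varphi$, the signals $\cos(2\pi x/L\pm\varphi)-\cos\varphi$ are $(L-1)$-sparse and lie in different orbits, yet they share all moments of order below $L$.

Theorems \ref{linear} and \ref{poly} follow from a uniform estimate for the derivative of the power spectrum. Write $\mathrm e(t)=e^{2\pi it}$ and $\hat f(\xi)=\sum_xf(x)\mathrm e(x\xi/L)$. Let $\mu$ be the uniform probability measure on $\Z_L$ and $\norm\cdot_\mu$ the norm of $L^2(\mu)$, so that $\norm{\hat f}_\mu=\norm f$. The derivative of $\theta\mapsto|\hat\theta|^2$ is
\[
J_\theta h=2\re\big(\hat\theta\,\overline{\hat h}\big).
\]
Let $Q_\gamma(h)$ be the $\lceil\gamma L\rceil$-th largest of the numbers $|\hat h(\xi)|$.

\begin{theorem}\label{curv}
There is an absolute constant $\gamma_0\in(0,1/2)$ with the following property. For $0<\gamma\le\gamma_0$ there are $c,\kappa,s_0>0$, depending only on $\gamma,m,M$, such that if $s_0\le s\le cL$ and $S$ is a uniform $s$-subset of $\Z_L$, then with probability at least $1-e^{-s}$,
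\[
\norm{J_\theta h}_\mu\ge\kappa\sqrt s\,Q_\gamma(h)\qquad\text{for all }\theta\in\T_S\text{ and all }h\in\R^S.
\]
\end{theorem}

Measuring $h$ by a quantile of $|\hat h|$ lets us avoid the logarithmic losses of restricted isometry arguments. Theorem \ref{curv} is a local statement, and we use higher moments to separate distant orbits. We do not determine the best $c_0$ in Theorem \ref{linear}, and we do not claim that our estimators are computationally efficient.

Section \ref{prelim} collects the tools. Section \ref{random} proves Theorem \ref{curv}, and Section \ref{worst} proves the moment estimates for arbitrary supports. The upper bounds of Theorems \ref{linear}--\ref{all} are proved in Section \ref{upper}, and the lower bounds in Section \ref{lower}.

\section{Preliminaries}\label{prelim}

\subsection{Kullback--Leibler Divergence and Moment Tensors}

A \emph{relation} of length $\ell$ is a sequence $\boldsymbol\xi=(\xi_1,\dots,\xi_\ell)$ in $\Z_L$ with sum zero. It defines the shift-invariant polynomial
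\[
I_{\boldsymbol\xi}(\theta)=\hat\theta(\xi_1)\cdots\hat\theta(\xi_\ell).
\]
In the Fourier basis, these invariants are the entries of the moment tensor $\E(G\theta)^{\otimes\ell}$ that are not identically zero. We write $\Delta_\ell=\E(G\theta)^{\otimes\ell}-\E(G\phi)^{\otimes\ell}$.

\begin{lemma}\label{est}
If $\norm\theta\le\sigma$, each invariant of length $\ell$ has an unbiased estimator, based on one observation, with variance at most $C_{L,\ell}\,\sigma^{2\ell}$.
\end{lemma}

\begin{proof}
Take $I_{\boldsymbol\xi}(X_1+i\sigma N')$, where $N'$ is an independent standard Gaussian vector. Every nonconstant monomial in the coordinates of $N_1+iN'$ has mean zero, so the estimator is unbiased. The variance bound follows by homogeneity.
\end{proof}

\begin{lemma}\label{kl}
Let $k\ge2$, and suppose that the invariants of $\theta$ and $\phi$ of length less than $k$ agree. Suppose that both signals have norm at most $R\le\sigma$ after their common mean is subtracted. Then, with $C$ absolute,
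\[
D_{\rm KL}(P_\theta\|P_\phi)\le C\,\frac{R^{2k-2}\norm{\theta-\phi}_1^2}{L\sigma^{2k}}.
\]
\end{lemma}

\begin{proof}
Subtracting the mean changes neither the divergence nor the hypothesis. For centered signals, the $\chi^2$ computation in the proof of \cite[Theorem 9]{BRW}, also given in \cite[Appendix C]{GMP}, yields
\[
D_{\rm KL}(P_\theta\|P_\phi)\le e^{\norm\phi^2/(2\sigma^2)}\sum_{\ell\ge1}\frac{\norm{\Delta_\ell}^2}{\ell!\,\sigma^{2\ell}}.
\]
Put $h=\theta-\phi$. By telescoping, $\Delta_\ell$ is a sum of $\ell$ terms $\E[(G\theta)^{\otimes a}\otimes Gh\otimes(G\phi)^{\otimes b}]$ with $a+b=\ell-1$. Each has squared norm at most $R^{2\ell-2}\E|\langle h,Gh\rangle|\le R^{2\ell-2}\norm h_1^2/L$. Now sum over $\ell\ge k$.
\end{proof}

\subsection{Tools from Harmonic Analysis and Combinatorics}

We use the following published results.

\begin{enumerate}
\item[(U)] \emph{Uncertainty principle} (Tao \cite{Tao} for prime $L$, Meshulam \cite{Mesh} in general). Let $q<q^+$ be consecutive divisors of $L$, and let $q\le t\le q^+$. If $f:\Z_L\to\C$ is nonzero and $|\supp f|\le t$, then
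\[
\mu(\supp\hat f)\ge\frac{q+q^+-t}{qq^+}\ge\frac1q\Big(1-\frac t{q^+}\Big).
\]
\item[(B)] \emph{Bourgain's theorem} \cite{Bourgain,Tal}. Let $p>2$, and let $S$ contain each point of $\Z_L$ independently with probability $L^{2/p-1}$. Then $K_p(S)=\sup\{\norm{\hat h}_{L^p(\mu)}:h\in\R^S,\norm h\le1\}$ has expectation bounded in terms of $p$ alone.
\item[(V)] \emph{VC classes} \cite{Dudley,GJ}. A class of VC dimension at most $v\le N$ on $N$ points has at most $(eN/v)^v$ members. For any probability measure and $0<\delta\le1/2$, it contains a $\delta$-net of size at most $(C/\delta)^{Cv}$ for the measure of the symmetric difference. The sets $\{f>1\}$, with $f$ in a $v$-dimensional space of real functions, have VC dimension at most $v$. A class in which membership of each point is decided by one polynomial inequality of degree at most four in $v$ real parameters has VC dimension at most $Cv$.
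\item[(O)] \emph{Olson's theorem} \cite{Olson}. If $X\ni0$ generates a finite abelian group $\Lambda$, then $|Y+X|\ge\min\{|\Lambda|,|Y|+|X|/2\}$ for every nonempty $Y\subset\Lambda$. Hence the $j$-fold sumset $jX$ equals $\Lambda$ for $j\ge2|\Lambda|/|X|$.
\item[(W)] \emph{Connectivity} \cite[Theorem 3.4.2]{GoR}. A connected vertex-transitive graph of degree $d\ge3$ has vertex connectivity at least $2(d+1)/3$. In particular it is $3$-connected.
\end{enumerate}

\section{Curvature on Random Supports}\label{random}

The proof of Theorem \ref{curv} has two steps. We first show that half of the entries of any $h\in\R^S$ are small compared with a quantile of $|\hat h|$. If $J_\theta h$ were small, an exponential sum over some of these support points would then lie near prescribed circles at many frequencies. We show that this is very unlikely.

\subsection{An Uncertainty Principle}

\begin{lemma}\label{tail}
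There is an absolute integer $K\ge8$ with the following property. Put $\gamma_0=K^{-4}$, let $Ks\le L$, and let $S$ be a uniform $s$-subset of $\Z_L$. With probability at least $1-e^{-2s}$, every $h\in\R^S$ satisfies
\[
|h(x)|\le8\,Q_{\gamma_0}(h)/\sqrt s\qquad\text{for at least half of the points }x\in S.
\]
\end{lemma}

\begin{proof}
We use a ghost sample, in the manner of Vapnik and Chervonenkis. Choose a uniform $Ks$-subset $W$ of $\Z_L$, and then a uniform $s$-subset $S$ of $W$. Independently, choose $N=K^4s$ independent uniform frequencies $\xi_1,\dots,\xi_N$. Define a matrix $A$ on $\R^W$ by
\[
A_{xy}=\frac1N\sum_j\cos\frac{2\pi(x-y)\xi_j}L,\qquad\text{so that}\qquad f^TAf=\frac1N\sum_j|\hat f(\xi_j)|^2.
\]
Let $\mathcal N$ be the span of its eigenvectors with eigenvalue below $1/4$. Let $\mathcal E$ be the event that $\dim\mathcal N\le s/K$ and that, for some $f\in\mathcal N$, the set $V=\{|f|>1\}$ satisfies $|V|\le2s$ and $|V\cap S|\ge s/4$.

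Condition on $W$ and the frequencies, which determine $\mathcal N$. If $\dim\mathcal N\le s/K$, then by (V) the number of sets $V=\{f>1\}\cup\{-f>1\}$ is at most $(eK^2)^{2s/K}$. This is at most $2^s$ for large $K$. A fixed $V$ of size at most $2s$ contains at least $s/4$ points of $S$ with probability at most $2^{2s}K^{-s/4}$. Therefore
\begin{equation}\label{ghost}
P(\mathcal E)\le8^sK^{-s/4}.
\end{equation}

Now condition instead on $W$ and on a set $S$ for which the conclusion fails. After rescaling a counterexample $h$, more than $s/2$ of its entries exceed $2$ in absolute value, and $Q=Q_{\gamma_0}(h)\le\sqrt s/4$. The set $E=\{|\hat h|\le Q\}$ has measure at least $1-\gamma_0$. So it contains all the $\xi_j$ with probability at least $(1-\gamma_0)^N\ge e^{-2s}$. Condition on this event too.

Let $f$ be the orthogonal projection of $h$ onto $\mathcal N$. Then
\[
\norm{h-f}^2\le4h^TAh\le4Q^2\le s/4 .
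\]
Thus $|h-f|\ge1$ at no more than $s/4$ points, and $V=\{|f|>1\}$ has the two properties required in $\mathcal E$.

It remains to bound $\dim\mathcal N$. The $\xi_j$ are now independent with the uniform law $\mu_E$ on $E$. By Parseval's identity, $\sum_{d\ne0}|\hat\mu_E(d)|^2=1/\mu(E)-1\le2\gamma_0$. Hence
\[
\E\norm{A-\mathrm{Id}}_F^2\le2\gamma_0Ks+\frac{(Ks)^2}N\le\frac{2s}{K^2}.
\]
Since $\dim\mathcal N\le2\norm{A-\mathrm{Id}}_F^2$, Markov's inequality gives $\dim\mathcal N\le s/K$ with probability at least $1/2$.

We have shown that $P(\mathcal E)\ge\frac12e^{-2s}P(S\text{ fails})$. By \eqref{ghost}, the failure probability is at most $2(8e^2K^{-1/4})^s$, which is at most $e^{-2s}$ for large $K$.
\end{proof}

\subsection{Exponential Sums Avoid Prescribed Circles}

In this section, lines and single points count as circles.

\begin{lemma}\label{circle}
For each $\beta\in(0,1)$ there are $\epsilon,\delta,C_\beta,r_0>0$ with the following property. Fix a circle $\mathcal C_\xi\subset\C$ for each $\xi\in\Z_L$. Let $r\ge r_0$, and let $x_1,\dots,x_r$ be distinct random points of $\Z_L$ with $P(x_j=x\mid x_1,\dots,x_{j-1})\le2/L$ for all $x$ and $j$. Put $Z(\xi)=r^{-1/2}\sum_j\mathrm e(x_j\xi/L)$. Then
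\[
P\Big(\mu\{\xi:\dist(Z(\xi),\mathcal C_\xi)\le\epsilon\}\ge\beta\Big)\le(C_\beta r/L)^{\delta r}.
\]
\end{lemma}

\begin{proof}
We run Lindeberg's replacement argument in the variable $\xi$, and skip the points for which a step would fail.

Let $\mathsf g$ be a standard complex Gaussian, with $\E|\mathsf g|^2=1$. The $3\epsilon$-neighborhood of a circle meets each unit square in area $O(\epsilon)$, uniformly over circles. We may therefore fix $\epsilon$ so that $\mathsf g$ lies in any such neighborhood with probability at most $\beta/2$. By mollification, choose $\Phi_\xi:\C\to[0,1]$ equal to $1$ within distance $\epsilon$ of $\mathcal C_\xi$ and to $0$ beyond distance $3\epsilon$. Its derivatives of order at most three can be bounded by a constant $D\ge1$ depending only on $\epsilon$. Set
\[
u_j(\xi,z)=\E\,\Phi_\xi\big(z+\sqrt{1-j/r}\,\mathsf g\big),\qquad0\le j\le r.
\]
With Wirtinger derivatives in $z$, Taylor's formula gives
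\begin{equation}\label{taylor}
u_j(\xi,z+w)=u_j+2\re(w\,\partial u_j)+\re(w^2\partial^2u_j)+|w|^2\partial\bar\partial u_j+O(D|w|^3).
\end{equation}
Averaging over $w=\mathsf g/\sqrt r$, we get
\begin{equation}\label{heat}
u_{j-1}=u_j+r^{-1}\partial\bar\partial u_j+O(Dr^{-3/2}).
\end{equation}

Start from $Z_0=0$. Call $x$ \emph{exceptional} at step $j$ if
\[
\Big|\int\partial u_j(\xi,Z_{j-1}(\xi))\,\mathrm e(x\xi/L)\,d\mu\Big|>\frac\delta{\sqrt r}
\quad\text{or}\quad
\Big|\int\partial^2u_j(\xi,Z_{j-1}(\xi))\,\mathrm e(2x\xi/L)\,d\mu\Big|>\delta .
\]
If $x_j$ is exceptional, put $Z_j=Z_{j-1}$. Otherwise put $Z_j(\xi)=Z_{j-1}(\xi)+r^{-1/2}\mathrm e(x_j\xi/L)$.

The exceptional set at step $j$ is determined by the earlier points. By Parseval's identity it has $O(D^2r/\delta^2)$ elements. A union bound over sets of steps shows that more than $\delta r$ points are skipped with probability at most $(C_\beta r/L)^{\delta r}$, where $C_\beta$ depends on $D$ and $\delta$.

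Suppose that at most $\delta r$ points are skipped. Let $U_j=\int u_j(\xi,Z_j(\xi))\,d\mu$, so that $U_0\le\beta/2$. By \eqref{taylor} and \eqref{heat}, the increment $U_j-U_{j-1}$ is $O(\delta/r+Dr^{-3/2})$ at an ordinary step and $O(D/r)$ at a skipped step. Since the skipped points are distinct, $\norm{Z-Z_r}_\mu\le\sqrt\delta$. It follows that
\[
\int\Phi_\xi(Z(\xi))\,d\mu\le U_r+O(D\sqrt\delta)\le\beta/2+O\big(D\sqrt\delta+Dr^{-1/2}\big).
\]
For small $\delta$ and large $r_0$ this is less than $\beta$, which rules out the event in the statement.
\end{proof}

\subsection{Proof of Theorem \ref{curv}}

Take $\gamma_0$ from Lemma \ref{tail}, and take $\epsilon,\delta$ from Lemma \ref{circle} with $\beta=\gamma/4$. Put
\[
B=10/\sqrt\gamma,\qquad C_1=B+M+2(B+8)BM.
\]
Fix $\tau>0$ with $\tau\le\epsilon/2$, $(B+8)\tau\le1/2$ and $C_1\tau<m\epsilon/4$. Cover $[-M,M]\times[-8,8]$ by $N_\tau$ squares of side $\tau$, and set
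\[
\alpha=\frac1{2N_\tau},\qquad r=\lceil\alpha s\rceil,\qquad\kappa=\frac{m\epsilon\sqrt\alpha}{4B}.
\]
Let $\mathcal G$ be a fixed finite $\tau$-net of the disc $\{|z|\le B\}$.

\medskip\noindent\textbf{Step 1: a small family of circle systems.}
Let $S'\subset\Z_L$ have size $s-r$. For $f,g\in\R^{S'}$ and $\lambda\in\R$, let $Y(f,g,\lambda)$ be the set of pairs $(\xi,z)\in\Z_L\times\mathcal G$ such that
\begin{equation}\label{Y}
\Big|\re\Big((\hat f(\xi)+z)\,\overline{(\hat g(\xi)+\lambda z)}\Big)\Big|<\frac\epsilon2\,|\hat g(\xi)+\lambda z|.
\end{equation}
For fixed $\xi$, all solutions $z$ lie within $\epsilon/2$ of one circle. For $\lambda=0$ this is clear. For $\lambda\ne0$, take the circle with diameter $[-\hat f(\xi),-\hat g(\xi)/\lambda]$, with center $z_0$ and radius $R$. Then \eqref{Y} implies $\big||z-z_0|^2-R^2\big|<\frac\epsilon2(|z-z_0|+R)$, which gives the claim.

After squaring, \eqref{Y} is an inequality of degree four in at most $2s$ real parameters. By (V), there is a subfamily $\mathcal Y(S')$ of at most $C_2^s$ of these sets such that every $Y(f,g,\lambda)$ differs from one of them in at most $\gamma L/4$ pairs. Here $C_2$ depends only on $\gamma,m,M$. To each $Y\in\mathcal Y(S')$ attach circles $(\mathcal C_\xi)_\xi$ as above.

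\medskip\noindent\textbf{Step 2: a violation gives an exponential sum near these circles.}
Suppose that $S$ satisfies the conclusion of Lemma \ref{tail} and that $(\theta,h)$ violates the theorem. Then $Q_\gamma(h)>0$, and we rescale $h$ so that $Q_\gamma(h)=\sqrt s$. Thus $\norm{\re(\hat\theta\overline{\hat h})}_\mu\le\kappa s$.

Since $Q_{\gamma_0}\le Q_\gamma$, we have $|h|\le8$ on at least half of $S$. By the pigeonhole principle there are a set $I\subset S$ of size $r$ and numbers $\theta_*,h_*$ with
\[
m\le|\theta_*|\le M,\qquad|h_*|\le8,\qquad|\theta-\theta_*|\le\tau\text{ and }|h-h_*|\le\tau\text{ on }I.
\]
Obtain $\theta'$ and $h'$ by replacing the values on $I$ with $\theta_*$ and $h_*$. Put $Z=r^{-1/2}\hat\one_I$, $S'=S\setminus I$ and $\lambda=h_*\sqrt r$. For suitable $f,g\in\R^{S'}$,
\[
\widehat{\theta'}=\theta_*\sqrt r\,(\hat f+Z),\qquad\widehat{h'}=\hat g+\lambda Z.
\]
By Chebyshev's inequality, outside a set of measure $5/B^2\le\gamma/2$ we have
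\[
|\hat\theta|\le BM\sqrt s,\quad|Z|\le B,\quad|\hat\theta-\widehat{\theta'}|\le B\tau\sqrt r,\quad|\hat h-\widehat{h'}|\le B\tau\sqrt r,\quad|\re(\hat\theta\overline{\hat h})|\le B\kappa s.
\]
So on a set of measure at least $\gamma/2$, these bounds hold together with $|\hat h|\ge\sqrt s$.

Fix $\xi$ in this set and choose $z\in\mathcal G$ within $\tau$ of $Z(\xi)$. Put $v=\theta_*\sqrt r(\hat f(\xi)+z)$ and $w=\hat g(\xi)+\lambda z$. Then
\[
|v-\hat\theta(\xi)|\le(B+M)\tau\sqrt r,\qquad|w-\hat h(\xi)|\le(B+8)\tau\sqrt r\le\sqrt s/2.
\]
In particular $w\ne0$, and $w/|w|$ is within $2(B+8)\tau\sqrt{r/s}$ of $\hat h(\xi)/|\hat h(\xi)|$. Therefore
\[
\frac{|\re(v\bar w)|}{|w|}\le B\kappa\sqrt s+C_1\tau\sqrt r<\frac{m\epsilon}2\sqrt r,
\]
which shows that $(\xi,z)\in Y(f,g,\lambda)$. Passing to the approximating member of $\mathcal Y(S')$, we find that $Z(\xi)$ lies within $\epsilon$ of the attached circle $\mathcal C_\xi$ on a set of measure at least $\gamma/4$.

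\medskip\noindent\textbf{Step 3: the union bound.}
Generate $S$ as an ordered sample without replacement. There are at most $2^s$ choices for the indices that make up $I$. Fix one, and reveal the other points. They determine $\mathcal Y(S')$. If $s\le L/2$ and $s_0$ is large, the remaining $r$ points satisfy the hypotheses of Lemma \ref{circle}. So the conclusion of Step 2 has probability at most
\[
(2C_2)^s(C_\beta r/L)^{\delta r}.
\]
Since $\alpha s\le r\le s\le cL$, this is at most $e^{-2s}$ for small $c$. Adding the failure probability of Lemma \ref{tail} completes the proof.\qed

\section{Moments of Arbitrary Sparse Signals}\label{worst}

Throughout this section we assume \eqref{gap} and write $k=k(q)$. The \emph{spectrum} of a function is the support of its Fourier transform. For a subgroup $H\le\Z_L$, the annihilator $H^\perp$ is the subgroup of index $|H|$.

\subsection{Short Relations Determine the Phases}

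Let $E=-E\subset\Z_L$, and let $\mathbb T$ be the unit circle. A map $u:E\to\mathbb T$ \emph{respects} a relation in $E$ if $\prod_iu(\xi_i)=1$. It respects all relations if and only if it is the restriction of a character of $\Z_L$. Call $E$ \emph{$k$-rigid} if every $u$ that respects the relations of length at most $k$ is such a restriction. For a coset $g$ of a subgroup, write $E_g=E\cap g$.

\begin{lemma}\label{dense}
Let $\Lambda$ be the subgroup of index $q$. If $E=-E$ fills at least $9/10$ of each coset of $\Lambda$ that it meets, then $E$ is $k$-rigid.
\end{lemma}

\begin{proof}
We may assume $E\ne\emptyset$. Let $u$ respect the relations of length at most $k$. For $\lambda\in\Lambda$, the set $E(\lambda)=E\cap(E-\lambda)$ fills at least $4/5$ of each coset meeting $E$. We claim that $u(\xi+\lambda)/u(\xi)$ is constant on $E(\lambda)$. For $k\ge4$ this follows from the relations of length four.

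For $k=3$ we have $q\in\{1,3\}$. The relations of length three show that the ratio takes the same value at $\xi,\xi'\in E(\lambda)$ whenever $\xi-\xi'\in E$. Call such points adjacent. Two points of $E(\lambda)$ in a coset $g$ have a common neighbor in $-g$, by the density bounds and the identity $2g=-g$. If two distinct cosets meet $E$, then $q=3$ and both nonzero cosets meet $E$, so the two cosets contain an adjacent pair. This proves the claim.

Call the constant $\psi(\lambda)$. For any $\lambda,\lambda'\in\Lambda$, some $\xi$ has $\xi,\xi+\lambda,\xi+\lambda+\lambda'\in E$. So $\psi$ is a character of $\Lambda$. Dividing $u$ by an extension of $\psi$ to $\Z_L$, we may assume that $u$ has a constant value $\bar u(g)$ on each nonempty $E_g$.

By density, every zero-sum sequence of at least two cosets meeting $E$ lifts to a relation in $E$. So $\bar u$ respects such sequences up to length $k$. If $E$ meets $\Lambda$, then $\bar u(0)^2=\bar u(0)^3=1$, so it also respects the sequence of length one. Finally, every zero-sum sequence in a group of order $q$ splits into zero-sum sequences of length at most $q\le k$. Hence $u$ respects all relations.
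\end{proof}

\begin{proposition}\label{rigid}
If $C_0$ is large enough, the spectrum of every real $s$-sparse signal is $k$-rigid.
\end{proposition}

\begin{proof}
Let $\theta\ne0$ have support $S$ and spectrum $E$. For a subgroup $H$, convolving $\theta$ with a character of $H$ shows the following:
\begin{equation}\label{fibre}
\text{for each coset $g$ of $H^\perp$, the set $E_g$ is the spectrum of a function supported in $S+H$.}
\end{equation}
Let $A_0$ be a large absolute constant, and put $\eta=1-s/q^+$.

If $q<8A_0$, then \eqref{gap} with large $C_0$ gives $q^+\ge10qs$. Apply \eqref{fibre} and (U) with $|H|=q$. Each nonempty $E_g$ has measure at least $9/(10q)$, so Lemma \ref{dense} applies.

If $q\ge8A_0$, then \eqref{gap} gives
\begin{equation}\label{eta}
\eta^3q\ge\tfrac18\min\{q,C_0^3\}\ge A_0.
\end{equation}
Let $u$ respect the relations of length at most $q$. Let $B_j$ be the set of sums of at most $j$ elements of $E$, and let $\Gamma$ be the group generated by $E$. Let $D$ be the least $j$ with $B_j=\Gamma$. If $2D+1\le q$, extend $u$ to $\Gamma$ using representations of length at most $D$. The extension is well defined and satisfies $u(y+\xi)=u(y)u(\xi)$ for $\xi\in E$, so it is a character. We may therefore assume that $D\ge q/2$.

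Call a subgroup $H$ \emph{saturated} if $|S+H|\le(1-\eta/2)q^+$. This holds whenever $S$ fills a fraction $1-\eta/2$ of each $H$-coset that it meets. Let $H$ be saturated, let $g$ be a coset of $H^\perp$ meeting $E$, and put $\Lambda=\langle E_g-E_g\rangle$. Then
\begin{equation}\label{sat}
[\Z_L:\Lambda]\le q,\qquad\text{and }jE_g\text{ is a full coset of }\Lambda\text{ for }j\ge\frac{4q}{\eta|H|}.
\end{equation}
Indeed, the support of the function in \eqref{fibre} is invariant under $\Lambda^\perp$. So $|\Lambda^\perp|$ is a divisor of $L$ smaller than $q^+$, which gives the first assertion. The second follows from (O), because (U) gives $\mu(E_g)\ge\eta/(2q)$.

\medskip\noindent\textbf{Step 1: there is a large saturated subgroup.}
By (U), $\mu(E)\ge\eta/q$. Along a geodesic $0=y_0,\dots,y_D$ in the Cayley graph of $E$, the sets $y_{3i}+E$ are disjoint. Hence $\mu(B_j)\ge j\eta/(3q)$ for $j\le D$. Choose $j\in[q/20,q/10]$ with $\mu(B_{j+1}\setminus B_j)\le40/q$, and put $A=B_j$. Then $\mu(A)\ge\eta/60$ and $A+A+A\ne\Gamma$.

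Apply Fourier inversion on $\Gamma$ to $\one_A*\one_A*\one_A$ at a point where it vanishes. Together with Parseval's identity, this gives a nontrivial character $\chi$ of $\Gamma$ with $|\sum_{y\in A}\chi(y)|\ge|A|^2/L$. For every $\xi\in E$,
\[
|\chi(\xi)-1|\,\frac{|A|^2}L\le|A\mathbin\triangle(A+\xi)|\le\frac{80L}q .
\]
Write $\chi(\xi)=\mathrm e(t\xi/L)$ and $H=\langle t\rangle$. For every $\xi\in E$, the number $t\xi/L$ is within $\omega=C/(\eta^2q)$ of an integer, where $C$ is absolute. It is not always an integer, so $|H|\ge1/\omega$.

On each coset of $H$, the signal $\theta$ is a trigonometric polynomial of degree at most $\omega|H|$. It therefore vanishes identically there or has at most $2\omega|H|$ zeros. Since $2\omega\le\eta/2$ by \eqref{eta}, the subgroup $H$ is saturated.

\medskip\noindent\textbf{Step 2: a quotient of the Cayley graph is a long cycle.}
Take $\Lambda$ from \eqref{sat} for this $H$. Then $\Lambda\subset B_a$ with $a=2\lceil4q\omega/\eta\rceil$, and $a\le q/20$ by \eqref{eta}. So the Cayley graph induced by $E$ on $\Gamma/\Lambda$ has $d\le q$ vertices and diameter at least $9q/20$.

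If its degree were at least three, then by (W) every intermediate distance layer would contain at least three vertices. This would give $d\ge27q/20-1>q$. Hence the graph is a cycle and $d\ge9q/10$. The index of $\Lambda$ is a multiple of $d$ and is at most $q$, so it equals $d$. Thus the image of $E$ in $\Z_L/\Lambda$ consists of a generator $g$, its negative, and possibly $0$.

On each coset of $\Lambda^\perp$, the signal is now a trigonometric polynomial of degree at most one. It vanishes identically there or has at most two zeros, so $\Lambda^\perp$ is saturated. Apply \eqref{sat} to $\Lambda^\perp$ and $g$. Since $q<2d$, we get $\langle E_g-E_g\rangle=\Lambda$. Moreover, $jE_g$ is a full coset of $\Lambda$ for all $j\ge j_0=\lceil5/\eta\rceil$. By \eqref{eta}, $4j_0\le q$.

\medskip\noindent\textbf{Step 3: $u$ is a character.}
Fix $\xi_0\in E_g$. Write each $\lambda\in\Lambda$ as $\sum_{i=1}^{j_0}(\xi_i-\xi_0)$ with $\xi_i\in E_g$, and put $\psi(\lambda)=\prod_i\big(u(\xi_i)/u(\xi_0)\big)$. Relations of length at most $4j_0$ show that $\psi$ is a well-defined character of $\Lambda$. They also show that $u=\psi$ on $E\cap\Lambda$, and that $u(\xi)=u(\xi_0)\psi(\xi-\xi_0)$ on $E_g$.

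Since $dE_g=\Lambda$ contains $0$, there is a relation of length $d\le q$ in $E_g$. It gives $u(\xi_0)^d=\psi(d\xi_0)$. Therefore $j\xi_0+\lambda\mapsto u(\xi_0)^j\psi(\lambda)$ is a well-defined character of $\Z_L$, and it agrees with $u$ on $E$.
\end{proof}

\subsection{Stability}

Let $d_\ell(\theta,\phi)$ be the maximum of $|I_{\boldsymbol\xi}(\theta)-I_{\boldsymbol\xi}(\phi)|$ over the relations of length $\ell$.

\begin{proposition}\label{stable}
For every real $s$-sparse $\theta$ and every $\phi\in\R^L$,
\begin{equation}\label{holder}
\rho(\theta,\phi)\le C_L\max_{\ell\le k}d_\ell(\theta,\phi)^{1/\ell}.
\end{equation}
If $q=1$ and $\theta,\phi\in\T_s$, then
\begin{equation}\label{lip}
\rho(\theta,\phi)\le C_L\max_{\ell\le3}d_\ell(\theta,\phi).
\end{equation}
\end{proposition}

\begin{proof}
We first note that rigidity is stable. Suppose that $E$ is $k$-rigid and that $u$ respects its relations of length at most $k$ up to error $t$. Then $u$ is within $O_L(t)$ of a character on $E$. Indeed, the products over these relations define a homomorphism of tori whose kernel is the set of restricted characters.

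Suppose that \eqref{holder} fails. By homogeneity there are pairs with $\rho(\theta_j,\phi_j)=1$ for which $\delta_j=\max_{\ell\le k}d_\ell(\theta_j,\phi_j)^{1/\ell}$ tends to $0$. Pass to a subsequence on which $\theta_j$ has a fixed support $S$, and on which the moduli $|\hat\theta_j(\xi)|$ and their ratios, where defined, converge in $[0,\infty]$. The relations of length two give
\[
\big||\hat\theta_j(\xi)|-|\hat\phi_j(\xi)|\big|\le\delta_j.
\]
Let $E^*$ be the set of $\xi$ with $\lim_j|\hat\theta_j(\xi)|>0$. Both transforms tend to zero off $E^*$, so $E^*$ is nonempty. On $E^*$, let $u_j$ be the phase of $\hat\phi_j/\hat\theta_j$.

Fix $\zeta\in E^*$. Put $r_j=|\hat\theta_j(\zeta)|$ and $E^\zeta=\{\xi:\lim_j|\hat\theta_j(\xi)|/r_j>0\}$. Consider the linear map on $\R^S$ that records the Fourier coefficients outside $E^\zeta$. The images of $\theta_j/r_j$ tend to $0$, so $\theta_j/r_j$ is within $o(1)$ of an element of the kernel. For large $j$ this element has spectrum exactly $E^\zeta$. By Proposition \ref{rigid}, $E^\zeta$ is $k$-rigid.

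On $E^\zeta$, the map $u_j$ respects the relations of length at most $k$ up to error $O(\delta_j/r_j)$. Along a further subsequence, it is therefore within $O(\delta_j/r_j)$ of a fixed character $\chi_\zeta$ there. The sets $E^\zeta$ are nested and the largest is $E^*$. Let $\chi$ be a character obtained for $E^*$. Then $\chi_\zeta=\chi$ on $E^\zeta$, since both are limits of $u_j$. Hence
\[
\hat\phi_j(\zeta)-\chi(\zeta)\hat\theta_j(\zeta)=O(\delta_j)\qquad\text{for all }\zeta\in E^*.
\]
Multiplication by $\chi$ corresponds to a shift. So $\rho(\theta_j,\phi_j)\to0$, a contradiction.

For \eqref{lip}, let $t$ be the maximum on its right-hand side. As $\T_s$ is bounded, we may assume that $t$ is small. By (U) and the compactness of $\T_s$, there is $c_L>0$ such that $E=\{|\hat\theta|\ge c_L\}$ has measure at least $9/10$ for every $\theta\in\T_s$. This set is $3$-rigid by Lemma \ref{dense}. After a shift, we thus have $\hat\phi=\hat\theta+O_L(t)$ on $E$. Every $\xi$ belongs to a relation $(\xi,\xi_1,\xi_2)$ with $\xi_1,\xi_2\in E$. Dividing its invariant by the last two factors gives the same estimate at $\xi$.
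\end{proof}

\section{Uniform Rates of Convergence and Concentration}\label{upper}

\begin{proposition}\label{twostep}
Let $\F$ be a family of $s$-sets, and suppose that:
\begin{enumerate}
\item[(i)] there is $\lambda>0$ with $\norm{J_\theta h}_\mu\ge\lambda\norm h$ for all $S\in\F$, $\theta\in\T_S$ and $h\in\R^S$;
\item[(ii)] the invariants of length at most $\ell$ separate the orbits in $\T(\F)$.
\end{enumerate}
Then there is a bounded estimator such that, for all $\theta\in\T(\F)$, $\sigma\ge M\sqrt s$ and $\delta>0$,
\begin{align*}
\E\rho(\tilde\theta_n,\theta)&\le\frac{C\sigma^2}\lambda\sqrt{\frac{sL}n}+C'e^{-c'n/\sigma^{2\ell}},\\
P\big(\rho(\tilde\theta_n,\theta)\ge\delta\big)&\le C'e^{-c'n\delta^2/\sigma^4}+C'e^{-c'n/\sigma^{2\ell}}.
\end{align*}
Here $C$ is absolute, and $c',C'$ do not depend on $n,\sigma,\delta$ or $\theta$.
\end{proposition}

\begin{proof}
We may assume $n\ge2$. Put $r=\min\{m/2,\lambda/(4\sqrt s)\}$ and split the sample into two halves.

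\textbf{Global step.} By (ii) and compactness, there is $t>0$ such that two signals of $\T(\F)$ are at distance $\rho\le r$ whenever their invariants of length at most $\ell$ agree to within $2t$. Use Lemma \ref{est} and medians of means on the first half. This estimates all those invariants to within $t$, except with probability $C'e^{-c'n/\sigma^{2\ell}}$. Let $\theta_0\in\T(\F)$ be a best fit to the estimates, and let $S$ be its support. On the good event, we may shift $\theta$ so that $\norm{\theta-\theta_0}\le r$. Since $r<m$, the signal $\theta$ then has support $S$.

\textbf{Local step.} Let $Y$ be the average of $|\hat X_i|^2-L\sigma^2$ over the second half, and put $\zeta=Y-|\hat\theta|^2$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $J_{\theta_0}(\R^S)$. Define $\tilde\theta_n$ as a minimizer of $\norm{\Pi(|\hat\phi|^2-Y)}_\mu$ over $\phi\in\R^S$ with $\norm{\phi-\theta_0}\le r$.

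We have $|\hat\phi|^2-|\hat\theta|^2=J_{(\phi+\theta)/2}(\phi-\theta)$. On the good event, $J_{(\phi+\theta)/2}$ differs from $J_{\theta_0}$ by at most $2\sqrt s\,r\le\lambda/2$ in operator norm. Consequently
\[
\norm{\tilde\theta_n-\theta}\le\frac4\lambda\norm{\Pi\zeta}_\mu .
\]
Let $g$ be a unit vector in the range of $\Pi$, so that $g$ is real and even. Then $\int g|\hat X_i|^2d\mu=X_i^TAX_i$, where $A$ is the symmetric circulant matrix with eigenvalues $g(\xi)$. Since $\norm A_F^2=L$, this variable has variance $2\sigma^4L+4\sigma^2\norm{A\theta}^2\le6L\sigma^4$. As $\zeta$ has mean zero, summing over an orthonormal basis of the range gives $\E\norm{\Pi\zeta}_\mu^2\le CsL\sigma^4/n$. This proves the first bound.

The variables $X_i^TAX_i/\sigma^2$ are uniformly subexponential. Since the loss is bounded, only bounded $\delta$ need be considered, and Bernstein's inequality gives the second bound.
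\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{linear}]
Let $\F$ consist of the supports satisfying Theorem \ref{curv} with $\gamma=\gamma_0$. Since $L$ is prime and $s\le L/2$, (U) shows that $Q_{\gamma_0}(h)>0$ for every nonzero $s$-sparse $h$. So $J_\theta$ is injective on $\R^S$ for all $S\in\F$ and $\theta\in\T_S$, and (i) holds by compactness. For small $c_0$, condition \eqref{gap} holds with $q=1$. Proposition \ref{stable} then gives (ii) with $\ell=3$. Apply Proposition \ref{twostep}.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{poly}]
Choose $p$ with $2/p=1-\epsilon/2$. The random set in (B) has at least $s$ points with probability at least $1/2$. On this event, a uniform $s$-subset of it is a uniform $s$-subset $S$ of $\Z_L$. So $\E K_p(S)$ is bounded in terms of $\epsilon$, and $K_p(S)\le C_\epsilon$ with probability at least $1-\epsilon/2$.

For such $S$, H\"older's inequality gives $Q_\gamma(h)\ge\norm h/2$ for all $h\in\R^S$, with some $\gamma=\gamma(\epsilon)\le\gamma_0$. For large $s_0$, Theorem \ref{curv} applies with this $\gamma$, and $e^{-s}\le\epsilon/2$. Thus (i) holds with $\lambda=\kappa\sqrt s/2$ on all but a fraction $\epsilon$ of the supports. Condition (ii) holds with $\ell=L$, since every relation splits into relations of length at most $L$. Apply Proposition \ref{twostep} and take $n$ large.
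\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{all}]
Let $\tilde I_{\boldsymbol\xi}$ be the sample mean of the estimator in Lemma \ref{est}. Let $\tilde\theta_n$ minimize
\[
\Xi(\phi)=\max_{\ell\le k}\ \max_{\boldsymbol\xi\text{ of length }\ell}\sigma^{-\ell}\,|\tilde I_{\boldsymbol\xi}-I_{\boldsymbol\xi}(\phi)|
\]
over the class in question. Then $d_\ell(\tilde\theta_n,\theta)\le2\sigma^\ell\,\Xi(\theta)$ and $\E\,\Xi(\theta)\le C_L/\sqrt n$. By \eqref{holder} and Jensen's inequality, the risk is at most $C_L\sigma n^{-1/(2k)}$. On $\T_s$ the risk is also bounded by a constant. If $q=1$, then \eqref{lip} bounds it by $C_L\sigma^3/\sqrt n$.
\end{proof}

\section{Lower Bounds}\label{lower}

We use Assouad's lemma and the two-point bound
\begin{equation}\label{lecam}
\risk(\T)\ge\tfrac18\,\rho(\theta,\phi)\exp\big(-nD_{\rm KL}(P_\theta\|P_\phi)\big),\qquad\theta,\phi\in\T.
\end{equation}
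Both can be found in \cite[Chapter 2]{Tsy}. We write $\one_x$ for the indicator of a point, and $b_0=(m+M)/2$.

\begin{proof}[Lower bounds in Theorems \ref{linear} and \ref{poly}]
Fix $S\in\F$. This set has no nonzero period $t$. Otherwise $J_\theta(\one_x-\one_{x+t})=0$ for $\theta=b_0\one_S$ and $x\in S$, contrary to (i). Hence a nontrivial shift of a signal in $\T_S$ is at distance at least $m$ from $\T_S$.

Choose $\lfloor s/2\rfloor$ disjoint pairs $(x_i,y_i)$ in $S$, and consider the signals
\[
b_0\one_S+a\sum_i\pm(\one_{x_i}-\one_{y_i}),\qquad a\sqrt s=c\min\{1,\sigma^2\sqrt{L/n}\}.
\]
For small $c=c(m,M)$ they lie in $\T_S$, and $\rho$ agrees with the Euclidean distance on them. They all have the same mean. By Lemma \ref{kl} with $k=2$, changing one sign gives divergence at most $CM^2sa^2/(L\sigma^4)\le1/(2n)$.

By Assouad's lemma, any estimator of the signs makes at least a constant multiple of $s$ errors in expectation, for some choice of signs. Rounding a signal estimator to the nearest of these signals at most doubles its loss. A signal with $j$ wrong signs is at distance $a\sqrt{8j}\ge4aj/\sqrt s$. Therefore
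\[
\risk(\T_S)\ge c(m,M)\min\{1,\sigma^2\sqrt{L/n}\}.
\]
This completes the proof of Theorem \ref{poly}, and gives the first term in Theorem \ref{linear}.

For large $s_0$, the class $\T_S$ contains a signal $\theta$ of mean zero. The signals $\theta$ and $-\theta$ share their first two moments, and $\rho(\theta,-\theta)\ge m$. Lemma \ref{kl} with $k=3$ and \eqref{lecam} give the term $c_Le^{-C_Ln/\sigma^6}$.

Finally, let $|S|>\lfloor L/2\rfloor+1$, and choose $\theta\in\T_S$ with distinct values in $(m,M)$. The map $J_\theta$ takes values in the even functions, a space of dimension $\lfloor L/2\rfloor+1$. So $J_\theta h=0$ for some unit vector $h\in\R^S$. For small $a$, the signals $\theta\pm ah$ lie in $\T_S$ and are at distance $\rho=2a$. They have the same power spectrum and positive means, so their means are equal. Apply Lemma \ref{kl} with $k=3$ and \eqref{lecam}, taking $a=c_L\min\{1,\sigma^3/\sqrt n\}$.
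\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{all}]
In each case we apply \eqref{lecam} to an explicit pair.

\textbf{Case $q\ge3$.} Consider the two signals supported on the subgroup of order $q$ and given there by
\[
\theta_\varphi(jL/q)=b+a\cos(2\pi j/q+\varphi),\qquad\varphi\in\{0,\pi/q\}.
\]
Their distance is at least $c_La$. An observation can be simulated from the MRA model on $\Z_q$, by filling the other coordinates with noise and applying a uniform shift. So it suffices to bound the divergence on $\Z_q$. There the spectra lie in $\{0,\pm1\}$, the invariants of length less than $q$ agree, and the centered signals have norm $a\sqrt{q/2}$. Lemma \ref{kl} bounds the divergence by $C_L(a/\sigma)^{2q}$. For $\Theta_s$, take $b=0$ and $a=c_L\sigma n^{-1/(2q)}$. For $\T_s$, take $b=b_0$ and $a=c_L\min\{1,\sigma n^{-1/(2q)}\}$.

\textbf{Case $q=1$.} For $0<a\le b/2$, the two signals $b(\one_0+\one_1)\pm a(\one_0-\one_1)$ are mirror images, so they share their first two moments. Their distance is at least $a$, and their divergence is at most $Cb^4a^2/\sigma^6$. For $\Theta_s$, take $b=2a=c_L\sigma n^{-1/6}$. For $\T_s$, take $b=b_0$ and $a=c_L\min\{1,\sigma^3/\sqrt n\}$.

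\textbf{Case $q=2$.} Put $v_x=\one_x-\one_{x+L/2}$, and consider $a(v_0+2v_1)$ and $a(2v_0+v_1)$. They have the same power spectrum. Their spectra contain only odd frequencies, so their first and third moments vanish. Since $L>4$, they lie in different orbits, at distance at least $c_La$. Lemma \ref{kl} with $k=4$ bounds the divergence by $C(a/\sigma)^8$. Take $a=c_L\sigma n^{-1/8}$.
\end{proof}

\end{document}
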